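# ULDP-AVG Revisited: Across-Silo User-Level Differential Privacy from One Convexity Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

ULDP-AVG, due to Kato, Xiong, Takagi, Cao and Yoshikawa, provides user-level differential privacy in federated learning when a user's records are spread over several silos. The proof of its privacy theorem imports three results on Rényi differential privacy: the Gaussian bound, adaptive composition, and conversion to $(\epsilon,\delta)$. We prove the theorem, with exactly the same $\epsilon$, from one convexity inequality and without any privacy lemma. The proof compares the runs on two neighboring databases with a third run that exaggerates their difference. We also revisit the accompanying convergence theorem, which is false as printed. We give a short proof of a corrected statement and show that each correction is needed.

## 1 Introduction

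In cross-silo Federated Learning (FL), a few institutions train a common model while keeping their records. Differential privacy (DP) [8] limits what the model reveals about those records. One person may be a customer of several institutions, so the natural unit of protection is everything that person contributes to any silo.

Kato et al. [10] achieve this protection with ULDP-AVG. Their main theorem [10, Theorem 3] says that $T$ rounds with noise multiplier $\sigma$ satisfy $(\epsilon,\delta)$ user-level DP for all $\alpha>1$ and $0<\delta<1$, where

$$
\epsilon=\frac{T\alpha}{2\sigma^2}+\log\frac{\alpha-1}{\alpha}-\frac{\log\delta+\log\alpha}{\alpha-1}. \tag{1}
$$

Their proof bounds the sensitivity of a round and then quotes three lemmas on Rényi DP (RDP), which contain all the probabilistic work. The theorem itself does not mention Rényi divergence. This suggests a question: *can (1) be read directly from the density of the training transcript?*

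We show that it can. Let $p_0$ and $p_1$ be the transcript densities without and with a given user, and let $p_\alpha$ be the density when that user's contribution is multiplied by $\alpha$. Convexity gives

$$
p_1\le e^\epsilon p_0+\delta p_\alpha
$$

at every transcript. Integrating this inequality proves the theorem.

Our contributions are the following.

- We give a self-contained proof of the main theorem of [10] at full strength (Theorem 1, proved in Appendix A).
- We prove a corrected form of the convergence theorem [10, Theorem 6] under the original learning-rate conditions (Theorem 2). The proof consists of one drift estimate and one descent estimate.
- We show that the printed convergence bound is false and that none of our corrections can be dropped (Proposition 1).

## 2 Background & Preliminaries

### 2.1 Cross-silo Federated Learning

Let $S$ be the set of silos and $U$ the set of users. ULDP-AVG [10] takes learning rates $\eta_l,\eta_g>0$, a clipping bound $C>0$, a noise multiplier $\sigma$, and an initial model $x_0\in\mathbb R^d$. It also takes weights $w_{s,u}\ge0$ with $\sum_s w_{s,u}=1$ for each user $u$. Round $t=0,\dots,T-1$ has three steps.

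1. For each user $u$, silo $s$ starts from $x^{s,u}_{t,0}=x_t$ and takes $Q$ stochastic gradient steps $x^{s,u}_{t,q+1}=x^{s,u}_{t,q}-\eta_l g^{s,u}_{t,q}$ on that user's records. It sets $\Delta^{s,u}_t=x^{s,u}_{t,Q}-x_t$, which is zero if it holds no record of $u$.
2. The silo applies $\operatorname{clip}(v)=Cv/\max(C,\|v\|)$ to each update, forms the weighted sum, and adds independent noise $\mathcal N(0,\sigma^2C^2I/|S|)$.
3. The server obtains the total $y_t$ and updates the model:

$$
y_t=\sum_{s,u}w_{s,u}\operatorname{clip}(\Delta^{s,u}_t)+z_t,\qquad
x_{t+1}=x_t+\frac{\eta_g}{|S||U|}\,y_t. \tag{2}
$$

Here $z_t\sim\mathcal N(0,\sigma^2C^2I)$, and all norms are Euclidean. We call $y=(y_0,\dots,y_{T-1})$ the *transcript*.

### 2.2 Differential Privacy

**Rényi accounting.** The usual analysis of repeated Gaussian noise bounds moments of the likelihood ratio [1, 5, 12]; see [14] for an exposition. It has three stages:

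1. Compute the Rényi divergence between two Gaussians.
2. Prove that divergence bounds add under adaptive composition.
3. Convert the total to an $(\epsilon,\delta)$ guarantee.

The conversion behind (1) appears in Balle et al. [4], Canonne, Kamath and Steinke [6], and Asoodeh et al. [3]. The shortest earlier derivation we know is [6, Lemma 9 and Proposition 12]. It expresses $\delta$ through the privacy loss random variable and then optimizes a scalar inequality.

**Gaussian differential privacy.** Dong, Roth and Su [7] obtain the exact privacy curve of composed Gaussian mechanisms, which is sharper than (1). Their route uses trade-off functions of hypothesis tests and a composition theorem for them.

### 2.3 Differentially Private FL

ULDP-AVG extends DP-FedAVG [11] to users who span several silos. Its convergence analysis in [10] follows Zhang et al. [17] and Yang et al. [16], and it quotes a drift lemma of Reddi et al. [13]. The clipping-bias terms in Theorem 2 originate in [17].

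Our convergence proof combines three known devices. We treat a round as a biased gradient step, as in Ajalloeian and Stich [2]. We bound the local drift in terms of itself, as in Wang et al. [15]. We weight the iterates by their effective step sizes, as in Ghadimi and Lan [9]. Every estimate we need is proved below.

## 3 Analysis of ULDP-AVG

### 3.1 Trust model and Assumptions

We keep the model of [10]. The sets $S$ and $U$ are public, and secure aggregation shows the server only the totals $y_t$. The weights of a user are either fixed in advance or computed from that user's own records. This covers both the uniform weights and the record-count weights of [10]. Local training draws on random seeds that are independent of the database and of the Gaussian noise.

### 3.2 Privacy definition

Two databases are *neighbors* if one arises from the other by deleting all records of one user from all silos.

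**Definition 1 (User-level DP).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-ULDP if, for all neighbors $D,D'$ and all measurable sets $Z$,

$$
\Pr[\mathcal M(D)\in Z]\le e^\epsilon\Pr[\mathcal M(D')\in Z]+\delta.
$$

This is the neighbor relation under which a round has sensitivity $C$, as used in [10]. Remark 1 treats replacement of a user's records.

### 3.3 The extrapolated run

Imagine running ULDP-AVG with one user's weights multiplied by a real number $\lambda$. The values $\lambda=0$ and $\lambda=1$ give the two runs in Definition 1. The value $\lambda=\alpha$ breaks the weight constraint, but it still defines a probability distribution on transcripts, and we need nothing more from it.

A transcript determines every model $x_t$, whichever run produced it. Hence, at a fixed transcript, the local updates do not depend on $\lambda$, and the log-density is a quadratic polynomial in $\lambda$. Clipping bounds its leading coefficient. Comparing the three values $\lambda=0,1,\alpha$ yields the following theorem, whose complete proof is in Appendix A.

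**Theorem 1 (Privacy of ULDP-AVG; [10, Theorem 3]).** *Let $\sigma>0$, $\alpha>1$ and $0<\delta<1$. After $T$ rounds, ULDP-AVG is $(\epsilon,\delta)$-ULDP with $\epsilon$ given by (1). This holds even if the whole transcript is released.*

**Remark 1.** If neighbors may replace one user's records by others, the sensitivity is $2C$, and the same proof gives (1) with $\sigma/2$ in place of $\sigma$. The unchanged formula is false for that relation. Take $T=d=1$, $\sigma=1/2$, $\alpha=2$ and $\delta=1/4$, so that $\epsilon=4$. Let a single user contribute $C$ in one database and $-C$ in the other. The event $y_0\ge C$ has probability $1/2$ in the first and at most $e^{-8}$ in the second, while $e^4e^{-8}+1/4<1/2$.

**Comparison to existing proofs.** Our ingredients are classical. A Gaussian with extrapolated mean appears when one completes the square to compute a Rényi divergence [5, 6, 12]. The ratio $p_\lambda/p_0$ is the usual Gaussian exponential martingale. The convexity step plays the role of the scalar inequality in [6, Proposition 12].

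The simplification, which we have not seen elsewhere, is to keep the extrapolated density of the entire transcript and compare densities before integrating. This removes each of the three stages in Section 2.2:

| Stage of the RDP proof | What takes its place |
|---|---|
| Rényi divergence of two Gaussians | Reading the leading coefficient of a quadratic |
| Adaptive composition theorem | The fact that $p_\alpha$ has total mass one |
| Conversion to $(\epsilon,\delta)$ | Convexity at the points $0,1,\alpha$ |

No divergence, privacy loss variable, worst-case event or optimization is needed.

**Convergence analysis (summary).** Kato et al. also bound the average squared gradient norm by six terms. These account for initialization, local drift, gradient variance, privacy noise, and two orders of clipping bias. Appendix B proves such a bound with the last five terms no larger than theirs, after two repairs. The initialization term must be corrected. In addition, the rounds must be weighted by their mean clipping factors, or else the drift and variance terms acquire an extra factor.

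## 4 Conclusion

The privacy guarantee of ULDP-AVG follows from one pointwise inequality between three transcript densities. The argument uses only the Gaussian noise and the bound on one user's total contribution to a round, so it applies to any per-user local optimizer. The convergence guarantee also has a short proof once its statement is repaired. The baseline algorithms, sub-sampling and the cryptographic weighting protocol of [10] are outside the scope of this paper.

## Appendix A. Proof of Theorem 1

Let $D,D'$ be neighbors, in either order, that differ in user $u$. Fix the seeds of local training, the same for both databases. Let $m_t$ and $m'_t$ be the noiseless sums in (2) for $D$ and $D'$, viewed as functions of $y_0,\dots,y_{t-1}$. At any transcript both are computed from the same model $x_t$. All other users therefore cancel, and

$$
\|m_t-m'_t\|\le\sum_s w_{s,u}C=C.
$$

Let $\varphi$ be the density of $\mathcal N(0,\sigma^2C^2I)$. For real $\lambda$, put

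$$
p_\lambda(y)=\prod_{t=0}^{T-1}\varphi\bigl(y_t-\lambda m_t-(1-\lambda)m'_t\bigr).
$$

This is a probability density, since it describes drawing $y_0,y_1,\dots$ in turn from Gaussians with the indicated means. The transcript has density $p_1$ under $D$ and $p_0$ under $D'$.

Set $\rho=T/(2\sigma^2)$ and $k=\rho\alpha-\log(\alpha\delta)/(\alpha-1)$, so that $e^\epsilon=(1-1/\alpha)e^k$. For fixed $y$, the function $\log p_\lambda(y)$ is a polynomial in $\lambda$ of degree at most two. Its $\lambda^2$-coefficient is $-\sum_t\|m_t-m'_t\|^2/(2\sigma^2C^2)\ge-\rho$. Hence

$$
\Psi(\lambda)=e^{(\lambda-1)(\rho\lambda-k)}\,p_\lambda(y)
$$

is the exponential of a convex function, and so is convex. Since $\Psi(0)=e^kp_0(y)$ and $\Psi(\alpha)=\alpha\delta\,p_\alpha(y)$,

$$
p_1(y)=\Psi(1)\le\Bigl(1-\frac1\alpha\Bigr)\Psi(0)+\frac1\alpha\Psi(\alpha)=e^\epsilon p_0(y)+\delta\,p_\alpha(y).
$$

Integrate over the transcripts whose output lies in $Z$. The last term contributes at most $\delta$. Averaging over the seeds completes the proof. ∎

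## Appendix B. Convergence analysis of ULDP-AVG

Let $f_{s,u}$ be the objective of user $u$ in silo $s$, and let $N=|S||U|$. We make explicit three conventions used in the proof in [10]:

- The global objective is $f=\frac1N\sum_{s,u}f_{s,u}$.
- Given the past, $g^{s,u}_{t,q}$ has mean $\nabla f_{s,u}(x^{s,u}_{t,q})$.
- Different pairs $(s,u)$ sample independently.

The assumptions are those of [10].

**Assumption 1 (Smoothness).** Every $\nabla f_{s,u}$ is $L$-Lipschitz.

**Assumption 2 (Variances).** For all indices, $\mathbb E\|g^{s,u}_{t,q}-\nabla f_{s,u}(x^{s,u}_{t,q})\|^2\le\sigma_l^2$ and $\|\nabla f_{s,u}(x_t)-\nabla f(x_t)\|\le\sigma_g$.

**Assumption 3 (Gradient bound).** For all indices, $\|g^{s,u}_{t,q}\|\le G$.

We also use the clipping factors of [10], which are unrelated to the parameter $\alpha$ in (1):

$$
\alpha^{s,u}_t=\frac{w_{s,u}C}{\max(C,\eta_l\|\sum_q g^{s,u}_{t,q}\|)},\qquad
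\tilde\alpha^{s,u}_t=\frac{w_{s,u}C}{\max(C,\eta_l\|\mathbb E\sum_q g^{s,u}_{t,q}\|)},\qquad
\bar\alpha_t=\frac1N\sum_{s,u}\tilde\alpha^{s,u}_t.
$$

Expectations are over all randomness, so $\bar\alpha_t$ is deterministic. Let $\underline C$ and $\bar C$ be the minimum and maximum of $C/\max(C,\eta_l\|\mathbb E\sum_q g^{s,u}_{t,q}\|)$ over $s,u,t$. The weight constraint gives

$$
0<\underline C/|S|\le\bar\alpha_t\le\bar C/|S|. \tag{3}
$$

For $j=1,2$, put

$$
B_{j,t}=\mathbb E\sum_{s,u}\bigl(|\alpha^{s,u}_t-\tilde\alpha^{s,u}_t|^j+|\tilde\alpha^{s,u}_t-\bar\alpha_t|^j\bigr).
$$

**Theorem 2 (Convergence of ULDP-AVG).** *Let Assumptions 1–3 hold and let $f\ge f^*$. Suppose that $\eta_l<1/(\sqrt{30}QL)$ and that $\eta_g\eta_l\le1/(3QL\bar\alpha_t)$ for all $t$. For any $0<c\le\frac12-\frac52L^2Q^2\eta_l^2$, for example $c=5/12$, define*

$$
\begin{aligned}
E_1&=\frac{|S|\,(f(x_0)-f^*)}{c\,\underline C\,T\eta_g\eta_lQ}, &
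E_2&=\frac{5L^2Q\eta_l^2(\sigma_l^2+Q\sigma_g^2)}{2c}, &
E_3&=\frac{3\bar CL\eta_g\eta_l\sigma_l^2}{2c|S|^2|U|},\\[4pt]
E_4&=\frac{L\eta_g\sigma^2C^2d}{2c\,\underline C\,\eta_lQ|S||U|^2}, &
E_5&=\frac{G^2}{c\,\underline C\,|U|T}\sum_tB_{1,t}, &
E_6&=\frac{3L\eta_g\eta_lQG^2}{2c\,\underline C\,|U|T}\sum_tB_{2,t}.
\end{aligned}
$$

*Then*

$$
\frac{\sum_t\bar\alpha_t\,\mathbb E\|\nabla f(x_t)\|^2}{\sum_t\bar\alpha_t}\le E_1+E_2+E_3+E_4+E_5+E_6. \tag{4}
$$

*Moreover, with $\kappa=\sum_t\bar\alpha_t/(T\min_t\bar\alpha_t)\le\bar C/\underline C$,*

$$
\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|^2\le E_1+\kappa(E_2+E_3)+E_4+E_5+E_6. \tag{5}
$$

**Remark 2.** The bound printed in [10, Theorem 6] is (5) with $\kappa$ omitted, with $6Q\sigma_g^2$ in place of $Q\sigma_g^2$, and with $E_1$ replaced by

$$
E_1'=\frac{f(x_0)/\underline C-f^*/\bar C}{c\,T\eta_g\eta_lQ|S|}.
$$

Its proof takes $c<\frac12-15L^2Q^2\eta_l^2$, which lies within our range. That proof treats $\sum_t(f(x_t)-f(x_{t+1}))/\bar\alpha_t$ as a telescoping sum although $\bar\alpha_t$ varies. It also inverts the factor $|S|$ when applying (3) to the first term. If $\bar\alpha_t$ is constant, the telescoping is valid, and then our $\kappa$ equals one.

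**Proposition 1 (The corrections are needed).** *Under the hypotheses of Theorem 2:*

*(a) There is an instance on which the printed bound fails for every $c>0$.*

*(b) For fixed $c$, the factor $|S|$ in $E_1$ cannot be replaced by $o(|S|)$.*

*(c) For fixed $c$, the factor $\kappa$ in (5) cannot be replaced by an absolute constant, either on $E_2$ or on $E_3$.*

**Remark 3.** The rate announced in [10] survives. Take $\eta_g=|S|\sqrt{NQ}$ and $\eta_l=1/(\sqrt TQL)$, with $T$ large enough for the learning-rate conditions. If $\underline C$ is bounded away from zero, then $E_1+\kappa(E_2+E_3)=O(1/\sqrt{NQT}+1/T)$.

### B.1 Proof of Theorem 2

Fix a round $t$, write $i=(s,u)$, and drop $t$ from local quantities. Let $\operatorname{avg}$ denote the uniform average over the indicated indices. Put

$$
h=\nabla f(x_t),\qquad H_t=\mathbb E\|h\|^2,\qquad F_t=\mathbb Ef(x_t),\qquad a=\bar\alpha_t,
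$$

$$
\gamma=\eta_g\eta_lQ,\qquad \theta=L\eta_lQ,\qquad V=\sigma_g^2+\sigma_l^2/Q.
$$

Split each stochastic gradient into its starting mean, a drift and a noise:

$$
g_{i,q}=\nabla f_i(x_t)+e_{i,q}+\xi_{i,q},\qquad e_{i,q}=\nabla f_i(x_{i,q})-\nabla f_i(x_t).
$$

The noises $\xi_{i,q}$ are orthogonal in mean square to one another and to functions of $x_t$. Also $\|h\|\le G$, because $h$ is a conditional mean of $\operatorname{avg}_i g_{i,0}$.

**Drift.** Let $R^2=\max_{q<Q}\operatorname{avg}_i\mathbb E\|e_{i,q}\|^2$, which is finite by Assumption 3. Smoothness gives

$$
\|e_{i,q}\|\le L\eta_l\Bigl\|q\nabla f_i(x_t)+\sum_{j<q}\xi_{i,j}\Bigr\|+L\eta_l\sum_{j<q}\|e_{i,j}\|.
$$

Take root mean squares over the randomness and over $i$. By orthogonality and $\operatorname{avg}_i\|\nabla f_i(x_t)\|^2\le\|h\|^2+\sigma_g^2$, we get $R\le\theta\sqrt{H_t+V}+\theta R$. Since $\theta<1/\sqrt{30}$ implies $(1-\theta)^2>2/3$,

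$$
R^2\le\tfrac32\theta^2(H_t+V). \tag{6}
$$

**Descent.** The update (2) reads $x_{t+1}=x_t-\gamma(ah+v)+\eta_gz_t/N$, where

$$
v=a\operatorname{avg}_{i,q}e_{i,q}+a\operatorname{avg}_{i,q}\xi_{i,q}+r,\qquad
r=\operatorname{avg}_{i,q}(\alpha_i-a)g_{i,q}.
$$

Assumption 3 gives $\mathbb E\|r\|\le GB_{1,t}/N$ and $\mathbb E\|r\|^2\le2G^2B_{2,t}/N$. We use orthogonality, the bound $\sqrt{H_t}\,R\le H_t/6+3R^2/2$, and the inequality $\|v_1+v_2+v_3\|^2\le4\|v_1\|^2+4\|v_2\|^2+2\|v_3\|^2$. They yield

$$
|\mathbb E\langle h,v\rangle|\le\frac{aH_t}6+\frac{3aR^2}2+\frac{G^2B_{1,t}}N,\qquad
\mathbb E\|v\|^2\le4a^2R^2+\frac{4a^2\sigma_l^2}{NQ}+\frac{4G^2B_{2,t}}N. \tag{7}
$$

Let $P=L\eta_g^2\sigma^2C^2d/(2\gamma N^2)$. Since $f$ is $L$-smooth and $z_t$ is centered and independent of $h$ and $v$,

$$
\frac{F_{t+1}-F_t}\gamma\le-a\Bigl(1-\frac{L\gamma a}2\Bigr)H_t-(1-L\gamma a)\,\mathbb E\langle h,v\rangle+\frac{L\gamma}2\mathbb E\|v\|^2+P.
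$$

Insert (7) and use $0<L\gamma a\le1/3$:

$$
\frac23aH_t\le\frac{F_t-F_{t+1}}\gamma+\frac{13}6aR^2+\frac{2L\gamma a^2\sigma_l^2}{NQ}+P+\frac{G^2B_{1,t}}N+\frac{2L\gamma G^2B_{2,t}}N.
$$

Multiply by $3/4$. Then apply (6), noting that $\frac{13}8\cdot\frac32<\frac52$, and use $a\le\bar C/|S|$ in the variance term. This gives

$$
c\,\bar\alpha_tH_t\le\frac{3(F_t-F_{t+1})}{4\gamma}+c\,\bar\alpha_t(E_2+E_3)+P+\frac{G^2B_{1,t}}N+\frac{3L\gamma G^2B_{2,t}}{2N}.
$$

Sum over $t$. The first term telescopes to at most $(f(x_0)-f^*)/\gamma$. Dividing by $c\sum_t\bar\alpha_t$ gives (4), and dividing by $cT\min_t\bar\alpha_t$ gives (5), because both divisors are at least $cT\underline C/|S|$ by (3). ∎

### B.2 Proof of Proposition 1

Neither theorem depends on this section. In all examples we take

$$
f_{s,u}(x)=f(x)=\sum_{j=1}^d(1-\cos x^{(j)}),\qquad \sigma=0,\qquad w_{s,u}=\frac1{|S|},\qquad \eta_g\eta_lQ=\frac{|S|}3,\qquad \eta_lQ\le\frac16.
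$$

Then $L=1$ and $\sigma_g=f^*=E_4=0$, and the learning-rate conditions hold.

**(a)** Use exact gradients with $d=Q=|S|=|U|=1$, $T=2$, $x_0=\pi/2$, $\eta_l=1/6$ and $C=1/12$. Then $E_2=\dots=E_6=0$ and $x_1=\pi/2-1/6$. Thus $\underline C=1/2<1/(2\cos\frac16)=\bar C$. Subtracting a large constant from $f$ and $f^*$ leaves the run unchanged and makes $E_1'$ negative.

**(b)** Use exact gradients with $d=Q=|U|=T=C=1$ and $x_0=\pi/2$. Nothing is clipped, and $E_2=\dots=E_6=0$. For every $|S|$, the left side of (5) is $1$ and $E_1=3/c$.

**(c)** The gradient noise will lift the coordinates one at a time to near a maximum, after which clipping forces a slow descent through large gradients. The noise law will depend on the round and the iterate, as Assumptions 1–3 permit.

Take $|S|=1$, $x_0=0$, $C=200\eta_lQ$, $d$ large and $T=30d$. Then $E_1=0$. We use two settings, with limits taken at fixed $d$:

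- (I) $Q=|U|=1$ and $\eta_l\to0$.
- (II) $Q=3$, $\eta_l=1/18$ and $|U|\to\infty$.

*Free motion.* Without noise or clipping, a round maps a coordinate $\omega$ to $\Phi(\omega)=\omega-\psi(\omega)/3$, where $\psi(\omega)$ is the mean of the sine along the $Q$ local steps. Each local step changes the sine by a relative amount of at most $\eta_l$. Hence $\frac12\sin\omega\le\psi(\omega)\le2\sin\omega$ on $[0,\pi]$. The continuous map $\Phi$ therefore sends $[0,\pi]$ onto itself. Taking preimages, we choose an orbit

$$
\pi\ge\omega_0\ge\omega_1\ge\dots\ge\omega_{29d}=\pi-d^{-1/2}.
$$

*Steering.* Every residue class modulo $2\pi$ supports a centered random variable bounded by $2\pi$. So, in a round without clipping, noise in a single coordinate can move that coordinate from $\omega$ to $\omega+b$, for any $b\in[0,1/9]$:

- In (I), choose centered noise $\xi$ with $-(\sin\omega+\xi)/3\equiv b\pmod{2\pi}$. The move is exact modulo $2\pi$.
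- In (II), choose $\vartheta$ with $\sin\omega+2\sin\vartheta=-9b$. Use centered noise in the first two local steps to place the local coordinate at $\vartheta$ modulo $2\pi$. The global move is $b$ plus an average of $|U|$ independent, bounded, centered variables.

In both settings we may take $\sigma_l=36\pi$ and $G=\sqrt d+36\pi$. We describe the path with the error in (II) omitted, and return to that error at the end.

*Ascent.* For $j=1,\dots,d$, use rounds $29(j-1),\dots,29j-1$ to steer coordinate $j$ from $0$ to $\omega_{29j}$ in equal steps. This is possible because $\pi/29<1/9$. Earlier coordinates follow the orbit, and later ones stay at zero. Every stochastic gradient has norm at most $2+1+36\pi<120$, so nothing is clipped. At time $29d$ all coordinates equal $\pi-d^{-1/2}$.

*Descent.* Now use exact gradients. The common coordinate $\omega$ decreases by $\frac13\min\{\psi(\omega),200/\sqrt d\}$ per round. On $[d^{-1/2},\pi-d^{-1/2}]$ this amount lies between $1/(12\sqrt d)$ and $67/\sqrt d$. So $\omega$ crosses $[\pi/4,3\pi/4]$ before time $T$ and spends $\Omega(\sqrt d)$ rounds there. In those rounds $\|\nabla f\|^2\ge d/2$. The left side of (5) is therefore $\Omega(\sqrt d)$.

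*The right side in (I).* The path is deterministic modulo $2\pi$ and does not depend on $\eta_l$. The three clipping factors coincide in every round, so $E_5=E_6=0$. Also $\kappa E_2\to0$, while $E_3$ is bounded independently of $d$. The coefficient of $E_3$ must therefore be $\Omega(\sqrt d)$.

*The right side in (II).* Induction on $t$, using continuity and the law of large numbers, shows that $x_t$ converges in probability to the path above. Clipping is absent during the ascent with probability tending to one, and the gradients converge in probability to constants during the descent. By bounded convergence, the left side of (5) tends to its value on that path, and $B_{j,t}/|U|\to0$. Since $\kappa\le1/\underline C\le\max(1,G/200)$, the terms $\kappa E_3$, $E_5$ and $E_6$ tend to zero. The term $E_2$ does not depend on $d$, so its coefficient must also be $\Omega(\sqrt d)$. ∎
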